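# Juggling your day: allocating the time of several servers is easy to learn and PSPACE-hard to plan

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks with i.i.d. durations are proposed at Poisson times to an agent who owns $K$ identical servers. She sees each duration, accepts or declines, and earns a reward that depends on the duration. For $K=1$, Boursier, Garrec, Perchet and Scarsini showed that one threshold describes a near-optimal policy, and they left the case of several servers open. We prove that approximating the optimal reward rate to inverse-polynomial accuracy is then PSPACE-complete, even with all data written in unary. Learning nevertheless remains statistically easy: the single-server regret rates hold with constants that do not depend on $K$. Under the randomized exponential time hypothesis, regret $\sqrt T$ takes computing time $T^{\Theta(K)}$, and the best regret achievable in polynomial time is $T/(\ln T)^{\Theta(1)}$.

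## 1 Introduction

**Motivation.** Consider a rental firm with identical cars, or a computing center with identical machines. Each request announces how long it will hold one unit, and it is lost unless it is accepted at once. This is Erlang's loss system with admission control. There is no queue, no routing and no choice of server, and demand is stationary.

Boursier et al. (2021) solved the case of one server. It suffices to compare the reward per unit of time of each task with one number, and this number can be learned with regret of order $\sqrt T$. Their conclusion singles out simultaneous tasks as a difficult extension, because the benchmark itself is not understood.

One might expect a simple answer. The offline problem is solvable in polynomial time (Arkin and Silverberg, 1987). With hidden exponential durations of a common mean, thresholds on the number of busy servers are optimal (Miller, 1969). We show that, under standard complexity assumptions, there is no such answer when durations are announced. The times at which the servers become free form a memory, and a suitable law of durations forces every good policy to compute with it.

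**Organization and main contributions.** Section 2 defines the model and states the main result: the benchmark is PSPACE-complete to approximate. It follows that near-optimal policies cannot be written as small, fast programs, however long one spends designing them, unless PSPACE = MA. Section 3 treats an unknown law of durations. It gives regret $\mathcal O(\sqrt T+C\ln T)$ against the optimal dynamic policy for every $K$, where $C$ is the longest duration. Section 4 adds unknown Hölder rewards.

For known rewards, the results are summarized below. The last column assumes the randomized exponential time hypothesis, and it holds even when the law of durations is known.

| Computing time | Regret achieved | Lower bound |
|---|---|---|
| $T^{K+\mathcal O(1)}$, for fixed $K$ | $\sqrt T+C\ln T$ | regret $T^{1-\varepsilon}$ needs time $T^{\Omega(K)}$ |
| polynomial in $K$ and $T$ | $T/(\ln T)^{1/3}$ | regret at least $T/(\ln T)^{\mathcal O(1)}$ |

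The proofs are in the Appendix.

**Related work.** Earlier hardness results for stochastic allocation encode their input in a network, a compatibility graph or a list of distinct jobs.

- Controlling closed queueing networks is EXP-complete (Papadimitriou and Tsitsiklis, 1999), and blocking probabilities in loss networks are #P-hard (Louth et al., 1994).
- The optimal online policy for matching with time-varying arrivals is PSPACE-hard to approximate (Papadimitriou et al., 2021). NP-hardness was recently proved for i.i.d. arrivals (Teng and Yang, 2026) and for stationary matching with abandonment (Yan and Varma, 2026).
- Moseley et al. (2026) prove hardness for scheduling a given list of stochastic jobs.

We know of no earlier hardness result for accept/decline decisions in one pool of identical servers with stationary arrivals. Our reduction borrows two ideas. Graphs are encoded by differences of integers, as in Codenotti et al. (1998). Interactive proofs supply the hard stochastic games, as in Condon et al. (1997).

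On the learning side, Weber et al. (2024) obtain regret of order $\sqrt{mT\ln T}$ with $m$ classes and exponential service at a known common rate. The state is then one integer. For general durations, static policies lose a fraction of order $1/\sqrt K$ of the reward (Levi and Radovanović, 2010). Guarantees of this kind survive learning (Zhang and Cheung, 2022), but they allow linear regret for fixed $K$. Our polynomial-time policy uses such a static rule when $K$ is large. Our main algorithm uses optimism and doubling epochs (Jaksch et al., 2010), with confidence levels tuned as in Audibert and Bubeck (2009).

## 2 Model and benchmark

### 2.1 The problem: allocating the time of $K$ servers

Proposals follow a Poisson process, and the unit of time is chosen so that its rate is $1$. Durations $X_i$ are i.i.d. with law $F$ on $[0,C]$, and the reward function is $r:[0,C]\to[-1,1]$. After seeing $X_i$, the agent may accept the task if a server is free. That server is then busy for time $X_i$, and she earns $r(X_i)$.

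A policy $\pi$ is any non-anticipating rule, possibly randomized. All servers are free at time $0$, and $U_\pi(T)$ is the expected reward of the tasks accepted during $[0,T]$. Our learning algorithms do not see proposals that arrive while all servers are busy. The benchmark and the lower bounds allow policies to see them. Throughout, $\kappa$ denotes universal constants.

### 2.2 The benchmark: complexity of the optimal policy

Let $v(T)=\sup_\pi U_\pi(T)$.

**Proposition 2.1.** *There is $c^*\in[0,1]$ such that $c^*T\le v(T)\le c^*(T+C)$ for all $T>0$.*

For $K=1$, Boursier et al. show that $c^*$ is the root of $c\mapsto\mathbb E(r(X)-cX)_+-c$.

Say that an instance $(K,F,r)$ has *size $S$* if $K\le S$, the law $F$ is supported on at most $S$ points, and all durations, probabilities and rewards are fractions with numerator and denominator at most $S$ in absolute value.

**Theorem 2.2.** *Given $S$ in unary, an instance of size $S$ and a rational $\theta$, it is PSPACE-complete to distinguish $c^*\ge\theta+1/S$ from $c^*\le\theta$.*

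The reduction has three ingredients.

1. The rewards make it best to keep exactly one server free. The other $K-1$ behave like a juggler's balls, each thrown again as soon as it lands.
2. Rare tasks, called probes, are worth accepting just before a landing. They lose a little value if they end close to another landing. Their lengths therefore act as forbidden distances between landings.
3. Forbidden distances make the successive landing times spell out a play of a game. The order of the Poisson arrivals provides the game's random moves, and waiting for a favorable move is costly.

The theorem also applies to the classical multi-class loss system with class-dependent service laws, since deterministic laws are a special case.

### 2.3 Regret and running time

For an integer horizon $T\ge2$, the regret is $R(T)=c^*T-U_\pi(T)$. A policy *runs in time $\tau$* if it is a probabilistic Turing machine that makes at most $\tau$ steps over the whole horizon, reading real inputs digit by digit.

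The randomized exponential time hypothesis (rETH) says that, for some $s>0$, 3-SAT on $m$ variables has no bounded-error algorithm running in time $\mathcal O(2^{sm})$.

**Theorem 2.3.** *Fix $\varepsilon\in(0,1)$ and $\gamma\ge1$. Call a policy good if $R(T)=\mathcal O(S^\gamma T^{1-\varepsilon})$ on instances of size $S$. The following hold even for policies that are given the instance and $T$.*

1. *Unless PSPACE = BPP, no good policy runs in time $\mathrm{poly}(S,T)$.*
2. *Unless PSPACE = MA, this remains true if the policy receives $\mathrm{poly}(S,T)$ bits of advice depending arbitrarily on the instance and $T$.*
3. *Under rETH, there is $\alpha>0$ such that, for every large enough fixed $K$, no good policy for $K$ servers runs in time $\mathcal O((ST)^{\alpha K})$. The implied constants may depend on $K$.*
4. *Under rETH, there is $b$ with the following property. Every policy running in time $\mathrm{poly}(S,T)$ has, for infinitely many $T$, regret above $T/(\ln T)^b$ on some instance of size at most $(\ln T)^b$.*

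## 3 Known reward, unknown distribution

Suppose now that $r$ is known and $F$ is not. The state of the system has dimension $K$. In every state, however, the opportunity cost of a task is a nondecreasing function of its duration. This is enough to remove $K$ from the estimation problem.

**Lemma 3.1.** *Let $\rho:[0,C]\to[-1,1]$ be measurable and let $g:[0,C]\to[0,\infty]$ be nondecreasing. For any two laws $F$ and $G$,*
$$\Big|\int(\rho-g)_+\,d(G-F)\Big|\le\sup_{I,u}\big|(G-F)(I\cap\{\rho>u\})\big|,$$
*where $I$ ranges over the initial intervals of $[0,C]$ and $u$ over $[0,1]$.*

For $\rho=r$, these sets are preimages of quadrants under $x\mapsto(x,r(x))$. They form a class $\mathcal Q$ of VC dimension at most $D=2$.

Fix $\delta\in(0,1]$ and cut time into $J=\lfloor T/\delta\rfloor$ rounds of length $\delta$. Put $\bar C=\min(C,K/\delta)$ and $H=\lceil\bar C/\delta\rceil$.

A *state* $z$ is a multiset of $K$ numbers in $\{0,\dots,H\}$, giving the number of rounds for which each server is still booked. It is *open* if it contains $0$. An *offer* is the first proposal of a round that starts in an open state. Only offers of length at most $\bar C$ may be accepted.

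If nothing is accepted, the next state $z^-$ is obtained by decreasing the positive entries by one. If $x$ is accepted, the next state $z^x$ also has one zero of $z$ replaced by $\lceil x/\delta\rceil$.

For a function $w$ on states, let $g_{w,z}(x)=w(z^-)-w(z^x)$ if $x\le\bar C$, and $g_{w,z}(x)=\infty$ otherwise. Define
$$(\mathcal T_{G,\rho,\epsilon}w)(z)=w(z^-)+(1-e^{-\delta})\,\mathbf 1(z\text{ open})\Big(\epsilon+\int(\rho-g_{w,z})_+\,dG\Big).$$
This is the Bellman operator for law $G$ and reward $\rho$ when every offer also pays a bonus $\epsilon$.

Let $F_n$ be the empirical law of the first $n$ offers, and let
$$\epsilon_n=\min\Big\{1,\ \kappa_0\sqrt{D/n}+\sqrt{\ln(T/n)/n}\Big\},$$
where $\kappa_0$ is the universal constant in (B.1). Set $\epsilon_0=1$ and let $F_0$ be any law.

> **Algorithm 1** (with $\rho=r$ in this section). In each round:
>
> 1. Let $n$ be the largest power of two that exceeds neither $T$ nor the number of past offers. Let $n=0$ if there were none.
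> 2. If the pair $(n,\rho)$ is new, compute $w_j=\mathcal T_{F_n,\rho,\epsilon_n}^{\,j}0$ for $0\le j\le J$.
> 3. If the state is $z$ and $j$ rounds remain after this one, accept an offer $x$ exactly when $\rho(x)>g_{w_j,z}(x)$.

**Theorem 3.2.** *Algorithm 1 runs in time $(9/\delta^2)^K\,\mathrm{poly}(K,T/\delta)$ and satisfies $R(T)\le\kappa(\sqrt T+\delta T+\bar C\ln T)$. In particular, with $\delta=T^{-1/2}$ and for all $K$, $F$ and $r$,*
$$R(T)\le\kappa\big(\sqrt T+C\ln T\big).$$

The order $\sqrt T$ is already necessary for $K=1$ (Boursier et al., 2021). By Theorem 2.3, the exponent of the running time must be linear in $K$. The next result matches the last part of that theorem, up to the power of the logarithm.

**Theorem 3.3.** *There is a policy that does not know $F$, runs in time $\mathrm{poly}(K,T)$, and satisfies $R(T)\le\kappa T/(\ln T)^{1/3}$ for all $K$, $C$, $F$ and $r$.*

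## 4 Bandit feedback

Now $r$ is unknown and satisfies $|r(x)-r(x')|\le L|x-x'|^\beta$ with $\beta\in(0,1]$. When an accepted task ends, the agent observes $r(X_i)$ plus an independent, centered, $\sigma^2$-subgaussian noise. With several servers, this feedback may arrive after later decisions have been made.

Split $[0,C]$ into $M=\lceil T^{1/(2\beta+1)}\rceil$ equal bins. At the start of a round, the *level* of a bin is the largest power of two $m$ such that the first $m$ tasks accepted in that bin have ended. On the bin, let $\rho$ be the mean observed reward of these tasks plus
$$\xi_m=L(C/M)^\beta+\sigma\sqrt{6\ln T/m},$$
clipped to $[-1,1]$. If there is no such $m$, let $\rho=1$ on the bin.

The sets of Lemma 3.1 now lie in the class $\mathcal Q$ of unions of at most $M$ intervals, so we take $D=2M$.

**Theorem 4.1.** *With these choices and $\delta=T^{-1/2}$, Algorithm 1 satisfies, for every $K$,*
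$$R(T)\le\kappa\big(1+LC^\beta+\sigma\sqrt{\ln T}\big)T^{\frac{\beta+1}{2\beta+1}}+\kappa(C+1)\,T^{\frac1{2\beta+1}}\ln T .$$

This is the rate in $T$ that Boursier et al. obtained for one server.

## 5 Conclusion

Several servers leave the worst-case statistical rates of time allocation unchanged, but they make the benchmark PSPACE-complete. The hardness concerns small errors, as it must in view of Theorem 3.3. The polynomials in the reduction have large degree, and we have not determined the best power of $\ln T$ for polynomial-time policies. The reduction also needs exact durations and an oscillating reward function. We do not know whether hardness persists under monotone profitability, or with exponential durations whose mean depends on the class.

## References

- E. Arkin, E. Silverberg. Scheduling jobs with fixed start and end times. *Discrete Appl. Math.*, 1987.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
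- E. Boursier, T. Garrec, V. Perchet, M. Scarsini. Making the most of your day: online learning for optimal allocation of time. *NeurIPS*, 2021.
- B. Codenotti, I. Gerace, S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra Appl.*, 1998.
- A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 1997.
- M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- R. Levi, A. Radovanović. Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Oper. Res.*, 2010.
- G. Louth, M. Mitzenmacher, F. Kelly. Computational complexity of loss networks. *Theoret. Comput. Sci.*, 1994.
- B. Miller. A queueing reward system with several customer classes. *Management Sci.*, 1969.
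- B. Moseley, K. Pruhs, M. Uetz, R. Zhou. Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425, 2026.
- C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. *EC*, 2021.
- C. Papadimitriou, J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.
- A. Shamir. IP = PSPACE. *J. ACM*, 1992.
- A. Shen. IP = PSPACE: simplified proof. *J. ACM*, 1992.
- Y. Teng, Z. Yang. Computational hardness of online stochastic matching. arXiv:2611.23157, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- L. Weber, A. Bušić, J. Zhu. Reinforcement learning and regret bounds for admission control. *ICML*, 2024.
- C. Yan, S. M. Varma. Impatience makes matching NP-hard. arXiv:2611.20234, 2026.
- X. Zhang, W. C. Cheung. Online resource allocation for reusable resources. arXiv:2212.02855, 2022.

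# Appendix

## A Proofs of Section 2

Sections A.1–A.5 give the reduction, and their notation is local to them. Section A.6 deduces the statements of Section 2.

### A.1 Games

A *game* has $N\ge6$ variables, whose domains partition a set of *symbols* $\{1,\dots,n\}$, and a graph on the symbols. Write $\iota(u)$ for the variable of the symbol $u$. Some variables are *chance* variables, and each of these has exactly $q$ symbols.

Two variables are dummies. Variable $1$ has a single symbol $o$, and variable $N$ is a chance variable. Their symbols are adjacent to all others.

A *play* picks one symbol for each of the variables $1,\dots,N$, in this order. It is *winning* if these symbols are pairwise adjacent.

- The game is *safe* if a player who picks the non-chance symbols, knowing the earlier symbols, can win whatever the chance symbols are.
- The game is *$d$-doomed* if one can attach at most $d$ *lucky* next symbols to each partial play that stops just before a chance variable, so that every winning play uses a lucky symbol at some step.

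**Lemma A.1.** *Each of the following inputs can be turned in polynomial time into a game with $q\ge10^5dN^3$ and $d\ge 1$, which is safe for a yes-input and $d$-doomed for a no-input.*

*(a) A quantified Boolean formula.*

*(b) An instance of $k_0$-Clique with $k_0\ge4$. In this case $N=k_0+2$.*

*Proof.* (a) We use the protocol of Shamir (1992) in the form of Shen (1992). Over any prime field $\mathbb F_q$, it has the following properties.

In each round, the prover sends the coefficients of a univariate polynomial of degree at most $d$, and the verifier replies with a field element. The verifier accepts if all outputs of an arithmetic circuit vanish on the transcript. The degree $d$, the number of rounds and the circuit size are polynomial in the length of the formula and do not depend on $q$.

Each round has a *correct* polynomial of degree at most $d$, determined by the earlier replies. For a true formula, sending the correct polynomials always leads to acceptance. For a false formula, every accepted transcript has a round in which the polynomial sent is incorrect but agrees with the correct one at the reply.

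Between the dummies, create one variable per coefficient and one chance variable per reply, in chronological order. Add a one-symbol variable for each constant of the circuit. Then add one variable per binary gate, whose symbols are the pairs of input values. For output gates, keep only the pairs giving $0$. Two symbols are adjacent unless they give different values to the same wire.

Winning plays correspond to accepted transcripts. The lucky replies are the at most $d$ points at which an incorrect polynomial agrees with the correct one. Since $N$ does not depend on $q$, we may take for $q$ the least prime above $10^5dN^3$.

(b) Give each of the $k_0$ middle variables a copy of the vertex set, and join copies of adjacent vertices. Take $d=1$ and $q=10^5N^3$. A clique is a winning strategy. Without a clique there is no winning play. ∎

### A.2 The instance

Put $K=N$, $k=N-1$, and
$$a_u=11\,(u+4n^2u^2+16n^4u^3),\qquad A=a_n+4,\qquad W=44A,\qquad P=NW,$$
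$$\nu=P^{-6},\qquad\Lambda=P^{15},\qquad\mu=\Lambda/q,\qquad f=\nu/2+\nu^2/6+\nu^3 .$$

Written in base $4n^2$, the number $(a_u+a_v+a_w)/11$ reveals the first three power sums of $u,v,w$. It therefore determines the multiset $\{u,v,w\}$. This has two consequences.

- **(S1)** A nonzero difference $a_v-a_u$ determines $(u,v)$.
- **(S2)** If $u\ne v$, $u'\ne v'$ and $(a_v-a_u)+(a_{v'}-a_{u'})=a_{v''}-a_{u''}$, then $v=u'$ or $v'=u$.

For (S2), the multisets $\{v,v',u''\}$ and $\{u,u',v''\}$ are equal. If the conclusion failed, then $v=v'=v''$ would occur at least twice in the first and only once in the second.

For $1\le l\le k-1$, call $(u,v)$ *allowed at lag $l$* if $\iota(v)-\iota(u)\equiv l\pmod N$ and, when $\iota(u)<\iota(v)$, the two symbols are adjacent. Let
$$\mathcal D=\{lW+a_v-a_u:\ 1\le l\le k-1,\ (u,v)\text{ allowed at lag }l\}\subset11\mathbb Z .$$

Tasks arrive in the following independent Poisson streams. Units will be normalized in Section A.6.

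| Name | Lengths $x$ | Reward | Rate |
|---|---|---|---|
| tip | $0$ | $2$ | $1$ |
| probe | integers in $[2,(k+\frac12)W]$ at distance at least $3$ from $\mathcal D$ | $x+1$ | $\nu$ in total, shared equally |
| hop | elements of $\mathbb Z+\frac12$ in $[W/4,(k-\frac12)W]$ | $x-f$ | $\Lambda$ each |
| throw | $kW+a_v-a_u\pm\frac12$ with $\iota(v)\equiv\iota(u)+k \pmod N$ | $x-f$ | $\mu$ each if $\iota(v)$ is a chance variable, otherwise $\Lambda$ each |

All these lengths are distinct and less than $P$. The length $2$ is a probe, and each probe has rate at least $\nu/P$. Hops and throws are called *fillers*. Throws of rate $\mu$ are called *slow*. Below, "task" excludes tips, and $\mathcal O(1)$ terms may depend on the game but not on $T$ or the policy.

### A.3 An exact formula for the reward

Let $y_1\le\dots\le y_K$ be the remaining busy times of the servers, and let $I$ be the number of zeros among them. Define
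$$\psi(y)=\frac{e^{\nu(1-y)_+}-1}{\nu},\qquad\varphi(y)=\psi(y)-(1-y)_+ .$$
Both functions are nonincreasing and vanish on $[1,\infty)$. They satisfy
$$\varphi'=-\nu\psi,\qquad\varphi(y)\ge\tfrac\nu2(1-y)_+^2,\qquad\varphi(0)\le\nu,\qquad0\le f-\varphi(0)\le\nu^3 .$$
We use the potential
$$h(y)=-\sum_{i=1}^K y_i-y_1-\sum_{i=1}^{K-1}\varphi(y_{i+1}-y_i).$$

Accepting a task replaces $y_1=0$ by its length $x\ge2$. Let $g$ be the distance from $x$ to $\{y_2,\dots,y_K\}$. Inserting $x$ in this list raises the sum of $\varphi$ over its gaps by an amount $\chi$. If $x$ goes at an end of the list, then $\chi=\varphi(g)$. Otherwise $\chi=\varphi(g)+\varphi(g')-\varphi(g+g')$ for some $g'\ge g$. In both cases,
$$\varphi(g)\le\chi\le2\varphi(g)\le2\nu .$$
In particular, $\chi=0$ unless the new task *collides* with a running one, meaning that their ends are less than $1$ apart.

If the task has reward $x+b$, its reward plus the jump of $h$ equals $b-\min(x,y_2)+\varphi(y_2)-\chi$.

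Give each proposal that finds a free server a *worth*: $2$ for a tip, $0$ for a filler and $\psi(y_2)$ for a probe. The *loss* of a declined proposal is its worth. The loss of an accepted proposal is its worth minus its reward minus the jump of $h$. An accepted tip thus loses $0$, and the other accepted proposals lose
$$\text{filler: }\ f-\varphi(y_2)+\min(x,y_2)+\chi,\qquad\text{probe: }\ (\min(x,y_2)-1)_++\chi .\tag{A.1}$$

Between acceptances, $h$ is continuous and piecewise smooth in time. Its derivative is $\dot h=K+1$ if $I=0$, and $\dot h=K-I-\nu\psi(y_{I+1})$ otherwise, with $y_{K+1}=\infty$. Define the *running loss*
$$\ell=K+1-\dot h-\mathbf 1(I\ge1)\big(2+\nu\psi(y_2)\big).$$
Then $\ell=0$ if $I\le1$. If $I\ge2$, then $\ell=I-1+\nu\psi(y_{I+1})-\nu\psi(0)$, so $\frac12\le\ell\le I-1$.

All losses are nonnegative. Let $\mathcal L$ be the expectation of $\int_0^T\ell\,dt$ plus the losses of all proposals in $[0,T]$. Worth arrives at rate $\mathbf 1(I\ge1)(2+\nu\psi(y_2))$, and $h$ is bounded. Summing the changes of $h$ therefore gives, for every policy,
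$$U_\pi(T)=(K+1)T-\mathcal L+\mathcal O(1).\tag{A.2}$$

### A.4 Safe games

**Proposition A.2.** *If the game is safe, some policy has $\mathcal L\le5T/(\Lambda W)+\mathcal O(1)$.*

*Proof.* **The pattern.** The policy chooses symbols $\sigma_1,\sigma_2,\dots$ in order, forming successive plays of a winning strategy. Put $m_j=jW+a_{\sigma_j}$ and call $(m_j-1,m_j]$ *slot $j$*. Whatever the chance symbols are,
$$m_{j'}-m_j\in\mathcal D\qquad\text{for }1\le j'-j\le k-1.\tag{A.3}$$
The symbol $\sigma_j$ may be fixed by rule (a) below. Failing that, it is fixed at time $\max\{0,(j-k+\frac12)W\}$, and it is then chosen arbitrarily if it is a chance symbol.

**The policy.** There are $k$ *balls*, and slot $j$ belongs to ball $j\bmod k$. A ball is either on the ground or carried by a running task. All balls start on the ground, and a ball falls when the task carrying it ends.

Tips are accepted whenever possible. A probe is accepted exactly when $I=1$ and $y_2<1$, and it takes over the ball of the task that ends next. All servers are then busy until that task ends. Hence, whenever $I\ge1$, exactly $I-1$ balls are on the ground.

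A filler is accepted only if a ball on the ground is waiting for it, and it then carries that ball. At time $t$, a ball on the ground waits as follows.

(a) Suppose it fell from a filler that ended in slot $j$, and $t\le m_j+\frac12$. Then $\sigma_{j+k-1}$ is fixed and $\sigma_{j+k}$ is not. The candidates $v$ for $\sigma_{j+k}$ are all $q$ symbols for a chance variable, and the strategy's choice otherwise. For each candidate, exactly one of the two throws $kW+a_v-a_{\sigma_j}\pm\frac12$ ends in the resulting slot $j+k$. The ball waits for these throws, and the one accepted fixes $\sigma_{j+k}$.

In all other cases, let $j$ be the first slot of the ball with $jW\ge t+W/2$.

(b) If $jW\le t+(k-1)W$, then $\sigma_j$ is already fixed. The ball waits for the unique hop that ends in slot $j$.

(c) Otherwise it waits for a *stray* hop. This is a hop of length in $[2W,3W]$ that ends outside all intervals $[iW,iW+A]$, $i\in\mathbb Z$, and collides with no running task. At least $W-A-1-2k\ge k$ lengths qualify. Each ball in this case is assigned a different one.

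Different balls wait for different lengths, so each ball on the ground is picked up at rate $\Lambda$.

**Time on the ground.** Let $\Gamma=\mathbb E\int_0^T(I-1)_+\,dt$. The expected number of accepted fillers is $\Lambda\Gamma$. Each slot receives at most one filler, so at most $T/W+\mathcal O(1)$ fillers are not stray.

A ball picked up within time $\frac12$ of falling from a filler is in case (a) or (b). After a stray hop, this holds because $jW-t$ then lies between $(k-4)W-\frac12$ and $(k-\frac32)W$, and $k\ge5$. So every stray hop is the first filler of its ball, or follows a probe, or follows a time $\frac12$ on the ground.

The expected number of stray hops is thus at most $k+\nu T+2\Gamma$. Hence $\Lambda\Gamma\le T/W+\nu T+2\Gamma+\mathcal O(1)$, which gives
$$\Lambda\Gamma\le2T/W+\mathcal O(1).$$
In particular, the expected number of accepted probes and stray hops is at most $3\nu T+\mathcal O(1)$.

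**Collisions.** Call a probe *irregular* if it is accepted while a probe or a stray hop is running, and *regular* otherwise. Tasks last less than $P$, so the expected number of irregular probes is at most $3P\nu^2T+\mathcal O(1)$.

A regular probe $x$ is accepted less than one unit of time before the end of the filler of some slot $j$, hence at a time in $(m_j-2,m_j)$. It collides with the filler of no slot $j'$, whether that filler is accepted earlier or later:

- For $j'\le j$, this follows from $x\ge2$.
- For $j<j'<j+k$, put $D=m_{j'}-m_j$. The difference of the two ends lies in $(x-D-2,\,x-D+1)$, and $|x-D|\ge3$ by (A.3).
- Slot $j+k$ belongs to the ball that the probe carries, so the two tasks do not run together.
- For $j'>j+k$, it follows from $x\le(k+\frac12)W$.

Fillers never collide with each other, and stray hops are accepted with $\chi=0$. So $\chi>0$ only when the accepted task is an irregular probe, or is the filler of a slot and collides with an irregular probe. This happens at most twice per irregular probe. Therefore $\mathbb E\sum\chi\le12P\nu^3T+\mathcal O(1)$.

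**Total.** The running loss and the declined probes cost at most $2\Gamma$. By (A.1), an accepted probe loses $\chi$. A filler is accepted only when $y_2=0$, so it loses at most $\nu^3+\chi$. Hence
$$\mathcal L\le\Big(\frac4{\Lambda W}+13P\nu^3\Big)T+\mathcal O(1).$$
Finally, $13P\nu^3=13P^{-17}\le1/(\Lambda W)$. ∎

### A.5 Doomed games

**Proposition A.3.** *If the game is $d$-doomed and $q\ge10^5dN^3$, every policy has $\mathcal L\ge9T/(\Lambda W)-\mathcal O(1)$.*

We first identify the costly situations. Call a state *exposed* if $I=1$, $y_2\le\frac78$, and some probe length is within $\frac34$ of one of $y_2,\dots,y_K$. Call a time *bad* if $I\ne1$ or the state is exposed. Writing $|\cdot|$ for Lebesgue measure on $[0,T]$, we have
$$\mathbb E|\{I\ge2\}|\le2\mathcal L,\qquad\mathbb E|\{I=0\}|\le\mathcal L+\nu T,\qquad\mathbb E|\{\text{exposed}\}|\le32P\mathcal L/\nu^2 .\tag{A.4}$$

The first bound follows from $\ell\ge\frac12$. For the second, a period with $I=0$ starts with an acceptance and lasts $\min(x,y_2)$. By (A.1), this is at most the loss of that acceptance, plus $1$ if the task is a probe. For the third, the probe in the definition arrives at rate at least $\nu/P$. It loses at least $\frac18$ if declined, and at least $\varphi(\frac34)\ge\nu/32$ if accepted.

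Next we read symbols from a state. Distances cannot tell a pattern from its mirror image, so two orientations are needed. A *reading* of $y$ with sign $\varsigma=\pm1$ is a sequence of symbols $u_3,\dots,u_N$ such that, for $3\le i<N$,
$$\iota(u_{i+1})\equiv\iota(u_i)+\varsigma \pmod N,\qquad|y_{i+1}-y_i-W-\varsigma(a_{u_{i+1}}-a_{u_i})|<4 .$$
By (S1), a state has at most one reading of each sign.

A reading has *targets*, defined as follows.

- For $\varsigma=+1$, let $i$ be the variable that follows $\iota(u_N)$ cyclically. If $i$ is a chance variable, then $o$ followed by the last $i-2$ symbols of the reading is a partial play, and the targets are its lucky symbols. Otherwise there is no target.
- For $\varsigma=-1$, the only target is $o$.

A slow throw $x$ is *lucky in state $y$* if, for some reading and some target $v$ of that reading,
$$|x-y_N-W-\varsigma(a_v-a_{u_N})|<4 .$$
Throw lengths lie in $11\mathbb Z\pm\frac12$, so at most $2(d+1)\le4d$ throws are lucky in any state.

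**Lemma A.4.** *On every trajectory, each time interval of length $8P$ contains at least one of the following:*

*(i) an accepted probe;*

*(ii) an acceptance with $\chi\ge\nu/8$;*

*(iii) bad times of total measure at least $\frac18$;*

*(iv) an accepted lucky throw.*

*Proof.* Shift time so that the interval is $[0,8P]$, and assume that (i)–(iii) do not occur. Every task running during $[P,8P]$ was accepted in the interval. It is therefore a filler, of length at least $W/4$. Two such tasks that run together end more than $\frac12$ apart, since $\varphi(\frac12)\ge\nu/8$.

**Step 1: distances between ends.** Let a task end at $e\in[P+1,8P]$. Choose a time $s(e)\in[e-\frac78,e-\frac34]$ that is not bad.

Suppose that a task running at $s(e)$ ends at $e+\Delta$ with $\Delta>0$. Then $\Delta>\frac12$. The integer $x=\lceil\Delta+\frac12\rceil$ lies in $[2,(k+\frac12)W]$, and it is within $\frac34$ of the remaining time of this task at $s(e)$. The state is not exposed, so $x$ is not a probe. Hence $|x-D|\le2$ for some $D\in\mathcal D$, and
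$$|\Delta-D|<\tfrac72 .\tag{A.5}$$
In particular, $|\Delta-lW|<A$ for some $l\in\{1,\dots,k-1\}$, and $\Delta>W-A$.

Now let $e\in[P+2,7P]$. Exactly $k$ tasks run at $s(e)$. Applying the last bound to the earlier of any two of their ends shows that these ends are more than $W-A$ apart. So $e$ is the first of them, and exactly one lies within $A$ of $e+lW$ for each $l=1,\dots,k-1$.

**Step 2: one throw per landing.** Some time in $[P+2,P+3]$ is not bad, so some task ends at a time $e_0\in[P+2,2P+3]$. We construct $e_0<e_1<\cdots$ such that, for $j\le3N$, the tasks running at $s(e_j)$ end at $e_j,\dots,e_{j+k-1}$. Consecutive ends differ by less than $W+A$, so $e_{3N}<7P$ and Step 1 applies throughout.

Suppose this holds for some $j<3N$. At $s(e_{j+1})$, the tasks ending at $e_{j+1},\dots,e_{j+k-1}$ are still running, together with exactly one new task. By Step 1, the new task ends at a time $e_{j+k}$ within $A$ of $e_{j+1}+(k-1)W$.

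No other task is accepted between $s(e_j)$ and $s(e_{j+1})$. Such a task would end at a time $e'\in[e_j-1+W/4,\,s(e_{j+1})]$. Then $0<e_{j+1}-e'<W-A$, which contradicts Step 1 at $e'$.

It follows that $I\ne1$ between $e_j$ and the acceptance of the new task. Thus the task ending at $e_{j+k}$ is accepted within $\frac18$ of $e_j$. Just before this acceptance, $y_3,\dots,y_N$ are the remaining times of the tasks ending at $e_{j+1},\dots,e_{j+k-1}$.

**Step 3: decoding.** For $0\le i<j\le3N$ with $j-i\le k-1$, let $D_{ij}\in\mathcal D$ approximate $e_j-e_i$ as in (A.5). It comes from a pair allowed at lag $j-i$. These numbers are multiples of $11$, and three errors sum to less than $11$. So $D_{ij}+D_{jl}=D_{il}$ whenever all three are defined.

Write $D_{i,i+1}=W+a_{v_i}-a_{u_i}$. By (S2), each $i\le 3N-2$ is either *forward*, meaning $v_i=u_{i+1}$, or *backward*, meaning $u_i=v_{i+1}$. It cannot be both, since $N>2$.

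Suppose that $i$ is forward and $i+1$ is backward, so that $v_i=u_{i+1}=v_{i+2}$. Apply (S2) to $D_{i,i+2}+D_{i+2,i+3}=D_{i,i+3}$, with the pairs $(u_i,v_{i+1})$ and $(u_{i+2},v_{i+2})$. It gives $v_{i+1}=u_{i+2}$ or $v_{i+2}=u_i$. The first makes $i+1$ forward and the second gives $v_i=u_i$, so both are impossible. The opposite change of orientation is excluded by exchanging the roles of $u$ and $v$.

All indices therefore have the same orientation. By telescoping, there are a sign $\varsigma$ and symbols $\sigma_0,\dots,\sigma_{3N}$ with
$$\iota(\sigma_{i+1})\equiv\iota(\sigma_i)+\varsigma,\qquad D_{ij}=(j-i)W+\varsigma(a_{\sigma_j}-a_{\sigma_i}).$$

**Step 4: a lucky throw.** Let $k\le j\le3N$, and let $x$ be the length of the task ending at $e_j$. When this task is accepted, $\sigma_{j-k+1},\dots,\sigma_{j-1}$ is a reading of the state with sign $\varsigma$, and $x-y_N=e_j-e_{j-1}$. So the task is lucky provided that it is a slow throw and $\sigma_j$ is a target.

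By Step 2 and by (A.5) at lags $k-1$ and $1$, the length $x$ is within $7+\frac18$ of $kW+\varsigma(a_{\sigma_j}-a_{\sigma_{j-k}})$. It is too long for a hop, so it is a throw $kW+a_v-a_u\pm\frac12$. Divisibility by $11$ and (S1) give $v=\sigma_j$ if $\varsigma=+1$, and $v=\sigma_{j-k}$ if $\varsigma=-1$.

If $\varsigma=+1$, the sequence $\sigma_k,\dots,\sigma_{3N}$ contains a complete play. By (S1), its pairs at lags up to $N-2$ are allowed, hence adjacent. The remaining pair consists of dummies. So the play is winning, and it uses a lucky chance symbol $\sigma_j$. The corresponding throw is slow and lucky.

If $\varsigma=-1$, choose $j$ with $\sigma_j=o$. Then $\iota(\sigma_{j-k})=N$, which is a chance variable. Again the throw is slow and lucky. ∎

*Proof of Proposition A.3.* Take $\lfloor T/(8P)\rfloor$ disjoint intervals of length $8P$ in $[0,T]$. The expected numbers of intervals containing (i), (ii) and (iii) are at most
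$$\nu T,\qquad8\mathcal L/\nu,\qquad8\big(3\mathcal L+\nu T+32P\mathcal L/\nu^2\big),$$
where we used (A.1) and (A.4).

For (iv), put $s=1/(640d\mu N^2)$. A throw accepted when $y_2>s$ loses at least $s$, so at most $\mathcal L/s$ such throws are accepted on average.

Lucky throws arrive at rate at most $4d\mu$. Fillers last at least $W/4$, so the expected number of accepted tasks is at most $N(4T/W+1)+\nu T\le5NT/W+N$. A time with $y_2\le s$ either has $I\ge2$ or precedes the end of a task by at most $s$. The expected number of lucky throws accepted at such times is therefore at most
$$4d\mu\big(2\mathcal L+5sNT/W\big)+\mathcal O(1)=8d\mu\mathcal L+\frac T{32P}+\mathcal O(1).$$

Add these bounds, using $9\nu\le1/(32P)$ and $8/\nu+24+256P/\nu^2\le P^{14}\le\mu$. Lemma A.4 gives
$$\frac T{8P}\le\frac T{16P}+650\,d\mu N^2\mathcal L+\mathcal O(1).$$
Thus $\mathcal L\ge qT/(10400\,dN^3\Lambda W)-\mathcal O(1)$, which proves the claim. ∎

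### A.6 The statements of Section 2

*Proof of Proposition 2.1.* After any fixed time, the decisions of a policy form a randomized policy that is also feasible with all servers initially free. So $v$ is subadditive, and $c^*=\lim v(T)/T=\inf v(T)/T$ exists. It lies in $[0,1]$ because $0\le v(T)\le T$. Repeating a policy with pauses of length $C$ gives $v(m(T+C))\ge m\,v(T)$. Letting $m\to\infty$ gives the upper bound. ∎

*Proof of Theorem 2.2.* By (A.2) and Propositions A.2 and A.3, the optimal reward rate is at least $K+1-5/(\Lambda W)$ for a safe game. It is at most $K+1-9/(\Lambda W)$ for a doomed game.

Let $\lambda$ be the total arrival rate. Multiply all lengths by $\lambda$, divide all rates by $\lambda$, and divide all rewards by $P$. This gives an instance of Section 2.1, and it divides the reward rate by $\lambda P$. The size of the instance and the inverse of the gap are bounded by a fixed polynomial in $P=\mathcal O(n^8)$. Lemma A.1(a) now gives PSPACE-hardness.

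For membership, take $\delta=1/(20S)$ and $J=100S^3$. By Lemma B.1 below and Proposition 2.1, the number $v_J(\mathbf 0)/(J\delta)$ is within $1/(5S)$ of $c^*$. A depth-first evaluation of the Bellman recursion computes it to sufficient accuracy in polynomial space. ∎

*Proof of Theorem 2.3.* We use the standard simulation argument, as in Papadimitriou et al. (2021). Suppose that $T\ge4S^2$, and that a policy has regret at most $T/(4S)$.

If $c^*\ge\theta+1/S$, this policy earns at least $\theta T+3T/(4S)$. If $c^*\le\theta$, every policy earns at most $\theta T+S\le\theta T+T/(4S)$, by Proposition 2.1. The total reward has second moment at most $2T^2$. So $\mathcal O(S^2)$ simulated runs distinguish the two cases with bounded error. Simulation has polynomial overhead: sample the number of arrivals to negligible error, and generate the digits of their uniform arrival times on demand.

A good policy meets these conditions for large $S$ with $T=S^{\lceil(\gamma+3)/\varepsilon\rceil}$. This proves part 1. For part 2, Merlin supplies the advice and Arthur runs the simulation with a clock. Soundness holds because the upper bound applies to every policy.

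Lemma A.1(b) turns $(K-2)$-Clique on $m$ vertices into a $K$-server instance with $S=m^a$, for a universal constant $a$. We use two standard consequences of rETH (the reductions are in Cygan et al., 2015, Chapter 14).

First, there is $s>0$ such that $k_0$-Clique has no bounded-error $\mathcal O(m^{sk_0})$ algorithm for any large fixed $k_0$. A policy violating part 3 would solve it in time $\mathcal O(m^{a'(1+\alpha K)})$, where $a'$ depends only on $\varepsilon$ and $\gamma$. This is a contradiction for small $\alpha$ and large $K$.

Second, Clique has no bounded-error $2^{\mathcal O(\sqrt m)}$ algorithm. Take $b=2a+1$ and $T=2^{\lceil\sqrt m\rceil}$. For large $m$, we have $(\ln T)^b\ge4S$ and $T\ge4S^2$. A policy violating part 4 would therefore give such an algorithm. ∎

## B Proofs of Sections 3 and 4

*Proof of Lemma 3.1.* We have $(\rho(x)-g(x))_+=\int_0^1\mathbf 1(g(x)\le u<\rho(x))\,du$, and each set $\{g\le u\}$ is an initial interval. Integrate against $G-F$. ∎

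Let $v_j=\mathcal T_{F,r,0}^{\,j}0$, and let $\mathbf 0$ be the state with all servers free.

**Lemma B.1.** *For all $j$, we have $(c^*-4\delta)j\delta\le v_j(\mathbf 0)\le v(j\delta)$.*

*Proof.* The upper bound holds because a policy for the rounds is feasible in continuous time.

For the lower bound, simulate any policy on $[0,t]$ with $t=j\delta$. Discard an accepted task in each of three cases:

- it arrives within $\delta$ after another proposal;
- it arrives within $2\delta$ after the time at which an earlier proposal would end;
- it is longer than $K/\delta$.

The expected numbers discarded are at most $\delta t$, $2\delta t$ and $\delta t+K$. A booking outlasts its task by at most $2\delta$, so the remaining tasks can all be accepted as offers. The extra information used by the simulation is independent of future offers, so it cannot improve on the Bellman value. Hence $v_j(\mathbf 0)\ge(c^*-4\delta)j\delta-K$.

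The sequence $v_j(\mathbf 0)$ is subadditive, so $v_j(\mathbf 0)\ge v_{mj}(\mathbf 0)/m$. Letting $m\to\infty$ removes the term $K$. ∎

Whether a round starts in an open state is determined by the past. So the successive offers are i.i.d. with law $F$. Let $Z_n=\sup_{Q\in\mathcal Q}|(F_n-F)(Q)|$. The VC bound (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality give
$$\mathbb EZ_n\le\kappa_0\sqrt{D/n},\qquad\mathbb P(Z_n>\mathbb EZ_n+s)\le e^{-2ns^2}.\tag{B.1}$$

An *epoch* is a maximal run of rounds with the same pair $(n,\rho)$.

**Proposition B.2.** *If Algorithm 1 has at most $\mathcal N$ epochs, then*
$$R(T)\le\kappa\sqrt{DT}+4\delta T+4(\bar C+1)\mathcal N+2T\,\mathbb E\max_{\text{epochs}}\sup_x(r-\rho)_+(x)+\mathbb E\sum_{\text{accepted}}(\rho-r)(X_i).$$

*Proof.* Condition on the past at the start of an epoch, and put $\eta=(Z_n-\epsilon_n)_++\sup_x(r-\rho)_+(x)$.

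A system with smaller bookings can copy the decisions of one with larger bookings, and it collects at least the same bonuses. So $w_j$ is nonincreasing in each entry of the state. Thus $g_{w_j,z}$ is nonnegative and nondecreasing, and Lemma 3.1 applies to it.

**Optimism.** Lemma 3.1 gives $w_{j+1}\ge\mathcal T_{F,r,0}w_j-\delta\eta$. The operator $\mathcal T_{F,r,0}$ preserves order and commutes with adding constants. By induction and Lemma B.1,
$$w_j(\mathbf 0)\ge j\delta(c^*-4\delta-\eta).\tag{B.2}$$

**Changing state.** Let $j\ge j'$. From any state $z$, one can decline for $H$ rounds, play optimally for $j-j'$ rounds, decline for $H$ rounds, and play optimally for $j'$ rounds. So $w_{j+2H}(z)\ge w_{j-j'}(\mathbf 0)+w_{j'}(\mathbf 0)$. A round pays at most $2\delta$ on average. Hence, for all states $z$ and $z'$,
$$w_j(z)-w_{j'}(z')\ge w_{j-j'}(\mathbf 0)-4H\delta .\tag{B.3}$$

**Realized gain.** Define the *gain* of a round as $\rho(X)$ if a task $X$ is accepted, plus $2\epsilon_n$ if there is an offer. Suppose the round starts in state $z$, and $j$ rounds remain after it. By Lemma 3.1 again,
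$$\mathbb E\big[\text{gain}+w_j(\text{next state})\mid\text{past}\big]=(\mathcal T_{F,\rho,2\epsilon_n}w_j)(z)\ge w_{j+1}(z)-\delta\eta .$$
Sum this over the epoch by optional stopping, and apply (B.3) and (B.2). If the epoch lasts $\tau$ rounds, its expected gain is at least $\mathbb E[\tau]\,\delta(c^*-4\delta-2\eta)-4H\delta$. Summing over epochs gives
$$R(T)\le1+4\delta T+4H\delta\mathcal N+2T\,\mathbb E\max\eta+2\,\mathbb E\sum_{\text{offers}}\epsilon_n+\mathbb E\sum_{\text{accepted}}(\rho-r)(X_i).$$

We have $H\delta\le\bar C+1$. Integrating the tail in (B.1) gives $\mathbb E(Z_n-\epsilon_n)_+\le(n/T)^2/\sqrt n$. The sum of this bound over the powers of two $n\le T$ is at most $4/\sqrt T$.

Each such $n$ is used for at most $2n$ offers on average. Hence $\mathbb E\sum_{\text{offers}}\epsilon_n\le1+\sum_n2n\epsilon_n\le\kappa\sqrt{DT}$. ∎

*Proof of Theorem 3.2.* Apply Proposition B.2 with $\rho=r$, $D=2$ and $\mathcal N=2+\log_2T$.

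Since $H\le K/\delta^2+1$, the number of states is $\binom{H+K}{K}\le(9/\delta^2)^K$. The Bellman operator is nonexpansive in the supremum norm. So $\mathcal O(\ln(T/\delta))$ bits per number keep the total effect of rounding below $1$. ∎

*Proof of Theorem 3.3.* We may assume that $T$ exceeds a universal constant.

If $K\le\ln T/\ln\ln T$, run Algorithm 1 with $\delta=1/\ln T$. It has at most $T^3$ states and $\bar C\le(\ln T)^2$, so its regret is $\mathcal O(T/\ln T)$.

Otherwise put $\epsilon=(\ln T)^{-1/3}$. For $c\ge\epsilon/K$, define
$$p_c(x)=\min\{1,(r(x)-cx)_+/\epsilon\},\qquad\ell(c)=\mathbb E[Xp_c(X)].$$
Decline the first $n=\lceil\sqrt T\rceil$ proposals, and let $\ell_n$ be the empirical version of $\ell$. By bisection, find the least $\hat c\ge\epsilon/K$ with $\ell_n(\hat c)\le(1-2\epsilon)K$. Afterwards, select each proposal $x$ independently with probability $p_{\hat c}(x)$, and accept it if a server is free.

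The functions $xp_c(x)$ take values in $[0,K/\epsilon]$. For each $u$, the sets $\{x:xp_c(x)>u\}$ are nested in $c$. Integrating (B.1) over $u$ gives $\mathbb E\sup_c|\ell_n-\ell|\le\kappa_0K/(\epsilon\sqrt n)$. So $\sup_c|\ell_n-\ell|\le\epsilon K$ with probability at least $1-\epsilon$.

On this event, $\ell(\hat c)\le(1-\epsilon)K$. Moreover, either $\hat c=\epsilon/K$ or $\ell(\hat c)\ge(1-3\epsilon)K$. Since $c\,\ell(c)\le1$, both cases give $\hat c\,(K-\ell(\hat c))\le6\epsilon$.

The tasks accepted by any policy up to time $t$ have total length at most $K(t+C)$. Hence $c^*\le cK+\mathbb E(r(X)-cX)_+$ for every $c\ge0$. We also have
$$\mathbb E[r(X)p_c(X)]\ge c\,\ell(c)+\mathbb E(r(X)-cX)_+-\epsilon .$$
So the selected proposals bring reward at rate at least $c^*-7\epsilon$.

The number of selected proposals that would be running at a given time is Poisson with mean at most $(1-\epsilon)K$. A proposal is therefore blocked with probability at most $e^{-K\epsilon^2/2}\le\epsilon$. The regret is at most $n+\kappa\epsilon T$. ∎

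*Proof of Theorem 4.1.* There are at most $T^{3/2}$ rounds. Each bin thus has $\mathcal O(\ln T)$ levels, and $\mathcal N\le\kappa M\ln T$.

For a given bin and level $m$, the subgaussian martingale bound shows that the mean noise exceeds $\sigma\sqrt{6\ln T/m}$ in absolute value with probability at most $2T^{-3}$. So, outside an event of probability $\kappa/T$, we always have $\rho\ge r$, and $\rho-r\le2\xi_m$ on each bin of level $m$. By Cauchy–Schwarz, the exceptional event contributes $\mathcal O(\sqrt T)$ to the bound of Proposition B.2.

Call an accepted task *early* if it is the first of its bin, or if it arrives within $C+1$ after the $m$-th task accepted in its bin for some power of two $m$. By the strong Markov property, the expected number of early tasks is at most $\kappa(C+1)M\ln T$. Each has $\rho-r\le2$.

If the $i$-th task accepted in a bin is not early, the level of that bin is at least $i/2$. Summing over $i$ and over the bins with Cauchy–Schwarz gives
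$$\mathbb E\sum_{\text{accepted}}(\rho-r)(X_i)\le\kappa\Big(\sqrt T+(C+1)M\ln T+TL(C/M)^\beta+\sigma\sqrt{MT\ln T}\Big).$$
Insert this in Proposition B.2 with $D=2M$ and $M=\lceil T^{1/(2\beta+1)}\rceil$. ∎
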